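# The n log n horizon: Extrapolating information from partial recordings of distributed neural codes with private noise

Claude

*Autonomous unpublished manuscript*

## Abstract

An experiment records about $n$ cells from a population of $N$. The information in the whole population depends on all of its noise correlations, and almost none of them are observed. How large can $N$ be before the recording stops determining that information?

We study this question for large populations, when cells are sampled at random and their tuning and covariances are measured exactly. We make two hypotheses. At most a fraction $\rho$ of each cell's variance is shared, with $\rho$ bounded away from 1. The code is also *distributed*: no cell's squared readout weight exceeds $N^{-\delta}$ times the information, even when private noise is added. Tuning and correlations are otherwise arbitrary. Our results are as follows.

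(1) For recorded fractions between $N^{-\delta/4}$ and $\rho/2$, linear Fisher information can be estimated with vanishing worst-case relative error **if and only if $N=o(n\log n/\rho)$**. The estimator adds random complex numbers to the diagonal of the recorded covariance matrix and solves $O(\log N)$ linear systems.

(2) In the same range but past this horizon, the best worst-case uncertainty is a factor of order $\rho N/(n\log n)$. This is so even when all tuning curves are identical and known.

(3) For fixed $\rho$, the same horizon governs the mutual information of jointly Gaussian codes that carry at least $N^\delta$ nats. Here no hypothesis on readout weights is needed.

## Author Summary

To learn how much a brain area knows about a stimulus, one records some of its cells and extrapolates. This is usually done by fitting a curve whose shape comes from a model of the noise. We ask how far one can go without such a model. Suppose that each cell has some noise of its own and that no cell dominates the code. Then a recording of $n$ cells determines the information in populations of up to about $n\log n$ cells, times a factor that grows as shared noise weakens. Beyond that size, two populations can give indistinguishable recordings while carrying very different amounts of information.

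## Introduction

Weak noise correlations can have large effects on a population code. They can make information saturate as cells are added [1,2], or leave it growing when tuning is diverse [3]. Hu, Zylberberg and Shea-Brown [4] studied these effects without assuming any form for the tuning curves or the correlations. They found that very different correlation matrices can give good coding, and that the effect of one coefficient can depend strongly on the others. They warned that a partial recording might therefore reveal little about the whole code, and called for theory that measures the severity of this problem.

The problem has since become central to experiments, where the information in a cortical area is inferred by extrapolating from the recorded cells with a parametric curve [5,6]. We know of no guarantee for such an extrapolation at the level of generality of [4]. The closest statistical result, due to Kong and Valiant [7], requires a random-matrix model and a bound on the spectrum. Such a bound excludes the large shared modes that cause saturation.

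Here we determine how far extrapolation can go for distributed codes with private noise. We impose no upper bound on the spectrum and no generative model. Global fluctuations, differential correlations and cell assemblies may all be present together.

First, we show that a vanishing fraction of the cells is enough. For a fixed level of private noise, any fraction much larger than $1/\log N$ suffices. Second, we show that no method does better in the worst case, and we find the order of the uncertainty that remains when the recording is too small. Finally, we treat mutual information and show that neither of our two hypotheses can simply be dropped.

## Results

We define the estimation problem in Section "Problem setup" and state the main result, Theorem 1, in Section "The horizon". The next section describes the estimator (Theorem 2). We then turn to mutual information (Theorem 3) and to the role of the hypotheses (Proposition 4). Proofs are in Methods.

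### Problem setup

A population is a pair $(C,f)$. Here $C$ is an $N\times N$ covariance matrix with $C_{ii}\le1$, and $f$ is an $N\times K$ matrix, where $K$ is the stimulus dimension. Its information is

$$I=\operatorname{tr}(f^TC^{-1}f).$$

This covers two of the measures in [4]. For linear Fisher information, $C$ is the noise correlation matrix and $f$ holds the tuning slopes, divided by the noise standard deviations. For the information of the optimal linear estimator (OLE), $C$ is the total correlation matrix and $f$ is the correspondingly normalized covariance of responses with the stimulus.

**Private noise.** We assume that

$$C=a\,\mathrm{Id}+\Sigma,\qquad a=1-\rho,\qquad \Sigma\succeq0. \tag{1}$$

Thus $\Sigma_{ii}\le\rho$. The eigenvalues of $\Sigma$ may be as large as $\rho N$.

**Distributed codes.** If the private variance $a$ is replaced by $z$, the optimal readout weights and the information become

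$$w(z)=(\Sigma+z)^{-1}f,\qquad J(z)=\operatorname{tr}\big(f^T(\Sigma+z)^{-1}f\big).$$

In particular $I=J(a)$. Write $w_i$ for the $i$-th row of $w$. We call the code *$\delta$-distributed* if

$$\max_i|w_i(z)|^2\le N^{-\delta}J(z)\quad\text{for all }z\ge a. \tag{2}$$

Deleting cell $i$ lowers $I$ by between $a|w_i(a)|^2$ and $|w_i(a)|^2$, so (2) says that no single cell matters much. It holds with high probability for any fixed $C$ when the tuning slopes are independent standard Gaussians. It is also preserved by adding differential correlations (see Methods).

**The recording.** Each cell is recorded independently with probability $p$, and $n=pN$. For the recorded set $S$, the observer receives $C_{SS}$ and $f_S$ exactly. The parameters $N,p,\rho,\delta$ are known.

The *uncertainty factor* $U$ is the infimum of the numbers $u\ge1$ for which some estimator $\hat I$, possibly randomized, satisfies

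$$P\big(\hat I\le I\le u\hat I\big)\ge 2/3$$

for every population obeying (1) and (2). Vanishing relative error means $U\to1$.

### The horizon

The difficulty of the problem is governed by

$$R=\frac{p\log N}{\rho}=\frac{n\log N}{\rho N}.$$

**Theorem 1.** *Fix $0<\delta\le1/2$ and $\rho_0<1$. There are constants $c_1,c_2>0$, depending only on $\delta$ and $\rho_0$, such that for all sufficiently large $N$, all $\rho\le\rho_0$ and all $N^{-\delta/4}\le p\le\rho/2$,*

$$\frac{c_1}{R}\,e^{-c_2(\sqrt R+\rho R)}\;\le\;U-1\;\le\;\frac{c_2}{R}\,e^{-c_1\sqrt R}. \tag{3}$$

*In this range, therefore, $U\to1$ if and only if $N=o(n\log n/\rho)$, and $U$ has order $\rho N/(n\log n)$ when $R\le1$. The upper bound holds for every $K$. The lower bound holds already for $K=1$ and $f=(1,\dots,1)^T$.*

The two sides of (3) have the same form whenever $R\le\rho^{-2}$. For fixed $\rho$, the criterion $N=o(n\log n)$ holds for all $p$, since an observer can always discard cells.

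The lower bound uses a familiar kind of population. Cells form assemblies, with correlation $\rho$ inside an assembly and zero between assemblies. Information is then governed by the number of assemblies. A recorded cell that correlates with no other recorded cell may belong to a small assembly, or to a large one whose other members were missed. Past the horizon, these possibilities can be balanced so that no statistic separates them.

The upper bound says that arbitrary correlations, however entangled, have the same horizon as these simple ones.

### Complex noise stands in for unrecorded cells

A natural way to compensate for missing cells is to give each recorded cell the weight $1/p$. This is biased, because information is a nonlinear function of the weights. We would like a random weight $X$ that vanishes with probability $1-p$ and has *every* moment equal to 1. No real random variable can do this, but a complex one can.

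For each recorded cell, draw an independent phase $\phi_i\in[0,2\pi)$ with density

$$\frac1{2\pi}\Big(1+\frac2p\sum_{j\ge1}(p/2)^j\cos j\phi\Big). \tag{4}$$

Then evaluate the usual formula for information, with complex private variances:

$$\hat J(z)=\operatorname{tr}\Big(f_S^T\Big[\Sigma_{SS}+\frac{pz}{2}\operatorname{diag}(e^{-\mathrm i\phi_i})\Big]^{-1}f_S\Big). \tag{5}$$

If the matrix is singular, set $\hat J(z)=0$.

**Theorem 2.** *Let $N\ge3$, $0<p\le1$ and $z\ge100\rho\log N/p$. Let $\Sigma\succeq0$ have diagonal entries at most $\rho$, and let $f$ be arbitrary. Put $\omega=\max_i|w_i(z)|$. There is an event $\mathcal G$ of probability at least $1-2N^{-7/4}$ such that*

$$\mathbf E\big\{1_{\mathcal G}\,|\hat J(z)-J(z)|\big\}\le12\,\omega\log N\sqrt{\frac{zJ(z)}{p}}+\frac{36\,J(z)}{p^2N^2}. \tag{6}$$

In the setting of Theorem 1, this gives the information of the entire population, with a polynomially small relative error, at private variances of order $\rho\log N/p$.

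It remains to lower the private variance to its true value. We do this with a fixed linear combination of $O(\log N)$ values of $\hat J$, which lowers it by a factor of order $\log^2N$. The variance reached is of order $1/R$. This explains why $R$ appears in Theorem 1.

### Mutual information

The third measure in [4] applies to jointly Gaussian stimuli and responses. Whiten the stimulus $s$ and write the responses as $fs+\text{noise}$, with noise covariance $C$. Normalize each cell to have total variance 1. Then

$$I_{\rm mut}=\tfrac12\log\det(C+ff^T)-\tfrac12\log\det C .$$

**Theorem 3.** *Fix $0<\rho<1$ and $0<\delta\le1/2$. Consider all such populations, of any stimulus dimension, with $C\succeq(1-\rho)\mathrm{Id}$ and $I_{\rm mut}\ge N^\delta$. There is an estimator of $I_{\rm mut}$ whose relative error tends to zero in probability, uniformly over this class, if and only if $p\log N\to\infty$.*

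Condition (2) is not assumed here. The requirement $I_{\rm mut}\ge N^\delta$ takes its place, and it confines the theorem to high-dimensional stimuli.

### Neither hypothesis can be dropped

**Proposition 4.** *Let $K=1$ and $0<\delta\le1/2$.*

*(i) If (2) is omitted, then $U\ge1/(1-\rho^2)$ for every $p\le1/4$.*

*(ii) If (2) is kept but $\rho=1-N^{-1/4}$, then $U\ge N^{1/5}$ for every fixed $p<1$ and all large $N$.*

Thus, when private noise is nearly absent, even 99% of the cells can leave the information uncertain by a power of $N$. This is the regime of nearly singular covariances, close to the boundary on which [4] located the optimal codes.

## Discussion

### Summary

For distributed codes with private noise, in the range of Theorem 1:

- Information can be extrapolated from $n$ cells to $o(n\log n/\rho)$ cells without a model of the correlations.
- No estimator has a longer worst-case horizon.
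- Past the horizon, the uncertainty factor grows in proportion to $N$.

### Relationship to previous work

Kong and Valiant [7] estimate the variance that a linear model can explain, using too few samples to fit the model. Their samples play the role of our cells. They assume that each sample is a linear image of a vector with independent coordinates, and their error is additive and proportional to a bound on the covariance spectrum. Without a norm bound they prove that linearly many samples are needed. Theorem 1 gives relative error for a fixed population with unbounded spectrum, and uses private noise in place of the norm bound.

An $n\log n$ horizon is known for predicting the number of unseen species and for estimating support size [8–10]. That problem corresponds to populations made of disjoint assemblies. Our lower bound adapts its moment-matching method [8,10,11], with a signed measure patterned on Špalek's dual polynomial [12]. Estimators for species work from counts of repeated observations, which have no counterpart for a general covariance matrix. Theorem 2 replaces them, and it is the main new ingredient here.

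Stefanski [13] used imaginary noise to remove the bias caused by Gaussian measurement error. Formula (4) applies a related idea to missing cells. Random sketching is known to act like a change of ridge parameter, in asymptotic regimes where the sketch is generically oriented [14]. Our weights cancel the bias term by term, with no such condition.

The use of matrix concentration below follows the analysis of ridge leverage sampling [15]. Lemma 5 uses the classical Chebyshev–Markov rational functions [16]. Hiding a parity along a tridiagonal chain, as in Proposition 4(ii), is a device from query complexity [17].

### Limitations and extensions

We assume exact statistics for the recorded cells. The lower bounds hold all the more with finitely many trials, but we have not determined how many trials the estimator needs. Our constants are far from optimized, so Theorem 1 gives the order of the horizon and not a usable numerical value.

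When $R\gg\rho^{-2}$, both bounds in (3) tend to zero, but their rates differ. We leave this gap open. We also do not know whether it suffices to assume (2) at $z=a$ alone.

### Experimental implications

Theorem 1 is a worst-case statement, and it does not say that parametric extrapolations are wrong. It identifies the scale beyond which their reliability must rest on further knowledge of the circuit. Within the horizon, the recording itself is enough.

A more careful choice of cells does not move this limit. Our hard populations have identical tuning, and their cells can be relabeled at random. Any rule for choosing $n$ cells, even a sequential one, then yields a uniformly random sample.

## Methods

We prove Theorem 2 first, and then the two halves of Theorem 1. Logarithms are natural. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.

**Table 1. Notation**

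| Symbol | Meaning |
|---|---|
| $a=1-\rho$, $\Sigma$ | private variance and shared covariance |
| $J(z)$, $w(z)$ | information and readout weights at private variance $z$ |
| $p$, $S$ | recording probability and recorded set |
| $R$ | $p\log N/\rho$ |
| $U$ | uncertainty factor |

### Proof of Theorem 2: complex noise

We expand the estimate around the full population. Matrix concentration controls the high-order terms, and a count of walks controls the rest.

**Step 1: the weights.** The series in (4) equals $\operatorname{Re}\frac{\zeta}{1-\zeta}$ with $\zeta=(p/2)e^{\mathrm i\phi}$. This is at least $-p/2$, so (4) is a probability density. It satisfies $\mathbf E\,e^{\mathrm ij\phi}=(p/2)^j/p$ for $j\ge1$.

Set $X_i=(2/p)e^{\mathrm i\phi_i}$ for $i\in S$, and $X_i=0$ otherwise. These variables are independent, and $\mathbf EX_i^j=1$ for all integers $j\ge0$. By the binomial theorem, $Y_i=X_i-1$ satisfies

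$$\mathbf EY_i^j=0\quad(j\ge1),\qquad \mathbf E|Y_i|^2\le4/p,\qquad |Y_i|\le3/p. \tag{7}$$

Let $X$ and $Y$ be the corresponding diagonal matrices.

**Step 2: an identity.** Put $w=w(z)$, $H=\Sigma(\Sigma+z)^{-1}$ and $h=\rho/z\le p/(100\log N)$. Since $0\preceq H\preceq\mathrm{Id}$ and $H\preceq\Sigma/z$, we have

$$|H_{ij}|\le h,\qquad\sum_jH_{ij}^2\le H_{ii}\le h. \tag{8}$$

Also $z\|w\|_F^2\le J(z)$.

Because $X$ vanishes off $S$, the estimate (5) equals $\operatorname{tr}\big(f^TX(z+\Sigma X)^{-1}f\big)$ whenever the inverse exists. Now

$$z+\Sigma X=(z+\Sigma)(\mathrm{Id}+HY),\qquad f^TX=f^T(\mathrm{Id}+HY)+z\,w^TY.$$

Hence, if $\mathrm{Id}+HY$ is invertible,

$$\hat J(z)-J(z)=z\operatorname{tr}\big(w^TY(\mathrm{Id}+HY)^{-1}w\big). \tag{9}$$

**Step 3: high orders.** We use the matrix Bernstein inequality [18, Theorem 1.6]. Suppose that $Z_i$ are independent centered $N\times N$ complex matrices with $\|Z_i\|\le B$, and that $\|\sum\mathbf EZ_iZ_i^*\|$ and $\|\sum\mathbf EZ_i^*Z_i\|$ are at most $v$. Then

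$$P\Big(\Big\|\sum Z_i\Big\|\ge t\Big)\le2N\exp\Big(-\frac{t^2}{2v+2Bt/3}\Big).$$

Take $Z_i=Y_iH^{1/2}e_ie_i^TH^{1/2}$. By (7) and (8) we may use $B=3h/p$ and $v=4h/p$. So the event

$$\mathcal G=\{\|H^{1/2}YH^{1/2}\|\le1/2\}$$

fails with probability at most $2Ne^{-p/(36h)}\le2N^{-7/4}$.

On $\mathcal G$, the spectral radius of $HY$ is at most $1/2$. The right side of (9) is then $z\sum_{k\ge0}(-1)^kQ_k$, where

$$Q_k=\operatorname{tr}\big(w^TY(HY)^kw\big).$$

For $k\ge1$ we have $z|Q_k|\le9p^{-2}2^{1-k}J(z)$ on $\mathcal G$. Let $m=\lceil3\log N\rceil\le4\log N$. The terms with $k\ge m$ contribute at most $36p^{-2}N^{-2}J(z)$.

**Step 4: low orders.** Fix $k<m$. Expectations in this step are over the whole probability space. Expand $Q_k$ as a sum over walks:

$$Q_k=\sum_{j_0,\dots,j_k}\langle w_{j_0},w_{j_k}\rangle\,Y_{j_0}H_{j_0j_1}Y_{j_1}\cdots H_{j_{k-1}j_k}Y_{j_k}.$$

Let $Q_{k,A}$ collect the walks whose set of visited cells is exactly $A$. If $A\ne A'$, some cell $i$ lies in just one of the two sets. Averaging over $Y_i$ and using (7) shows that $Q_{k,A}$ and $Q_{k,A'}$ are orthogonal. Therefore

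$$\mathbf E|Q_k|^2=\sum_{1\le|A|\le m}\mathbf E|Q_{k,A}|^2 .$$

For $|A|\le m$, the nonnegative matrix $(|H_{ij}||Y_j|)_{i,j\in A}$ has row sums at most $3mh/p\le1/8$. Let $G^A$ be the sum of all its powers, including the identity. The row sums of $G^A$ are at most $8/7$.

Classify walks by the order $(i_1,\dots,i_r)$ in which their cells are first visited. Put $A_s=\{i_1,\dots,i_s\}$ and

$$g_s(j)=\sum_{l\in A_s}G^{A_s}_{i_sl}\,|H_{lj}|.$$

After first reaching $i_s$, a walk stays in $A_s$ until it steps to $i_{s+1}$. After first reaching $i_r$, it stays in $A_r$. So the total absolute weight of the walks with this order is at most

$$|w_{i_1}||Y_{i_1}|\,\prod_{s=1}^{r-1}\Big(g_s(i_{s+1})\,|Y_{i_{s+1}}|\Big)\cdot\frac87\,\omega. \tag{10}$$

The function $g_s$ depends only on the weights of the cells in $A_s$. By Minkowski's inequality and (8),

$$\sum_jg_s(j)^2\le(8/7)^2h\le3h/2.$$

Square (10), take expectations, and sum over the distinct cells $i_r,i_{r-1},\dots,i_1$ in that order. The result is at most $(6/p)\,\omega^2\|w\|_F^2\,(6h/p)^{r-1}$.

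A set of size $r$ has $r!\le m^{r-1}$ orderings, and $6mh/p\le1/4$. The Cauchy–Schwarz inequality over orderings gives

$$\mathbf E|Q_k|^2\le\frac6p\,\omega^2\|w\|_F^2\sum_{r\ge1}4^{-(r-1)}=\frac8p\,\omega^2\|w\|_F^2 .$$

Thus $z\sum_{k<m}\mathbf E|Q_k|\le12\,\omega\log N\sqrt{zJ(z)/p}$. With Step 3, this proves (6). ∎

### Proof of Theorem 1: the upper bound

The following lemma lowers the private variance. Its error is relative, and it is uniform over an unbounded spectrum.

**Lemma 5.** *Let $\sigma>0$, $k\ge1$ and $0<b\le\sigma^2/2$. Put $z_j=\sigma^2(1+j/k)^2$ for $1\le j\le k$. There are real numbers $\beta_j$, depending only on $\sigma,k,b$, with $\sum|\beta_j|\le22^k$, such that every population satisfies*

$$\Big|\sum_j\beta_jJ(z_j)-J(b)\Big|\le\frac{J(b)}{\cosh(k\sqrt b/\sigma)}.$$

*Proof.* Let $s_j=\sqrt{z_j}$. With $v^2=-\lambda$, define

$$T(\lambda)=\frac12\Big(\prod_j\frac{s_j+v}{s_j-v}+\prod_j\frac{s_j-v}{s_j+v}\Big).$$

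This is even in $v$, so it is a rational function of $\lambda$. It is bounded at infinity and has simple poles at the points $-z_j$. For $\lambda\ge0$, $v$ is imaginary and $|T(\lambda)|\le1$. Since $s_j\le2\sigma$,

$$T(-b)=\cosh\Big(2\sum_j\operatorname{artanh}(\sqrt b/s_j)\Big)\ge\cosh(k\sqrt b/\sigma).$$

Define $\beta_j$ by the partial fraction expansion

$$\frac{1-T(\lambda)/T(-b)}{\lambda+b}=\sum_j\frac{\beta_j}{\lambda+z_j}.$$

The function $J(z)$ is a nonnegative combination of the functions $1/(\lambda+z)$, with $\lambda\ge0$ ranging over the eigenvalues of $\Sigma$. This gives the error bound.

Taking residues,

$$|\beta_j|=\frac{2z_j}{(z_j-b)\,T(-b)}\prod_{l\ne j}\frac{s_l+s_j}{|s_l-s_j|}\le\frac{4\,(4k)^{k-1}}{(j-1)!\,(k-j)!}.$$

The sum over $j$ is at most $4(8k)^{k-1}/(k-1)!\le(8e)^k\le22^k$. ∎

Apply the lemma with

$$\sigma^2=\frac{100\rho\log N}{p},\qquad k=\Big\lfloor\frac{\delta\log N}{25}\Big\rfloor,\qquad b=\max\Big(a,\frac{9\sigma^2}{k^2}\Big).$$

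For large $N$ we have $b\le\sigma^2/2$ and $22^k\le N^{\delta/8}$. Moreover, $\sigma^2/k^2$ is within constant factors of $1/R$. Define

$$\tilde I=\operatorname{Re}\sum_j\beta_j\hat J(z_j). \tag{11}$$

Theorem 2 applies at every $z_j$. Use (2), together with $z_j\le4\sigma^2$, $J(z_j)\le J(b)$ and $p\ge N^{-\delta/4}$. The right side of (6) is then $O(N^{-\delta/4}\log^{3/2}N)\,J(b)$.

A union bound over the $k$ events $\mathcal G$, followed by Markov's inequality, shows that with probability $1-o(1)$,

$$|\tilde I-J(b)|\le\varepsilon J(b),\qquad\varepsilon=\frac1{\cosh(k\sqrt b/\sigma)}+N^{-\delta/10}\le\frac15 .$$

Since $J(b)\le I\le(b/a)J(b)$, the estimator $\hat I=\tilde I/(1+\varepsilon)$ gives

$$U\le(b/a)(1+3\varepsilon).$$

If $R$ exceeds a suitable constant, then $b=a$. In that case $\varepsilon\le3e^{-c\sqrt R}$ for some $c>0$, where we used $R\le\log N$ to absorb $N^{-\delta/10}$. For smaller $R$, we have $b/a=O(1/R)$. Both cases give the upper bound in (3), after adjusting the constants. ∎

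### Proof of Theorem 1: the lower bound

We use the usual testing argument. Take two random populations in the class whose recordings are within total variation distance $1/4$. Suppose that, with probability $1-o(1)$, $I\le x$ for the first and $I\ge y$ for the second. Then $U\ge y/x$ for large $N$. Otherwise the event $\hat I\le x$ would have probability at least $2/3-o(1)$ for the first and at most $1/3+o(1)$ for the second.

**Lemma 6.** *Let $k\ge1$ and $\ell\ge4$ be integers, and let $\mathcal X=\{1\}\cup\{\ell j^2:1\le j\le k\}$. There is a signed measure $\mu$ on $\{0\}\cup\mathcal X$ with the following properties.*

*(a) It annihilates all polynomials of degree at most $k$.*

*(b) $\mu(0)=1$, $-2\le\mu(1)\le-1$, and $\sum_j|\mu(\ell j^2)|\le5/\ell$.*

*(c) The function $F(u)=\sum_x\mu(x)e^{-ux}$ is nonnegative and nondecreasing on $u>0$. For $0<u\le1$ it satisfies $F(u)\ge\frac12e^{-12/u}$.*

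*Proof.* Define $\mu$ by

$$\sum_x\frac{\mu(x)}{x+\theta}=\frac1\theta\prod_{x\in\mathcal X}\frac{x}{x+\theta}. \tag{12}$$

The right side is $O(\theta^{-k-2})$ at infinity, which gives (a).

Taking residues gives $\mu(0)=1$ and $-\mu(1)=\prod_j(1-1/(\ell j^2))^{-1}\in[1,\pi/2]$. It also gives

$$|\mu(\ell j^2)|=\frac1{\ell j^2-1}\cdot\frac{2\,(k!)^2}{(k+j)!\,(k-j)!}\le\frac{8}{3\ell j^2}.$$

This proves (b).

Let $\xi$ be a sum of independent exponential variables with rates $x\in\mathcal X$. By (12), $F$ has the same Laplace transform as the distribution function of $\xi$. Hence $F(u)=P(\xi\le u)$. Next,

$$-\log\mathbf Ee^{-\theta\xi}\le\log(1+\theta)+\int_0^\infty\log\Big(1+\frac\theta{4t^2}\Big)dt\le3\sqrt\theta .$$

So $e^{-3\sqrt\theta}\le F(u)+e^{-\theta u}$. Taking $\theta=16/u^2$ proves (c). ∎

**Two indistinguishable families of assemblies.** Put $L=\lceil\log N\rceil$. Choose positive integers $q,s$ and $\ell\ge4$ with

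$$400\,q\ell\,p\log N\le s\le L. \tag{13}$$

Apply Lemma 6 with $k=\lceil L/s\rceil$, and let $\nu$ be the $s$-fold convolution of $\mu$. A monomial in $s$ variables of degree below $s(k+1)$ has some exponent at most $k$. Hence $\nu$ annihilates polynomials of degree at most $L$.

The positive and negative parts of $\nu$ have a common mass $M\in[1,5^s]$. Normalize them to probability measures $\pi_+$ and $\pi_-$. These have the same first $L$ moments.

A *unit* is a fixed set of $Z=2sq\ell k^2$ cells. By (13), $Z\le L/(25p)$. Independently in each of a collection of disjoint units, draw $x$ from $\pi_\pm$. Then choose a uniformly random subset of $qx\le Z/2$ cells as the unit's *assembly*.

If $j$ cells of a unit are recorded, each pattern of assembly membership among them has a probability that is a polynomial of degree $j$ in $x$. For $j\le L$, the pattern therefore has the same law under $\pi_+$ and $\pi_-$. The probability that some unit has more than $L$ recorded cells is at most

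$$N(eZp/L)^L\le N(e/25)^L\le1/N. \tag{14}$$

**The populations.** Let $f_i=1$ for all cells. Set aside $\lceil\sqrt N\rceil$ cells as groups of size one. Divide the others into as many units as possible, say $V$. Since $p\ge N^{-1/8}$, we have $V\ge N^{0.87}$ for large $N$. Each assembly is a group, and all remaining cells form one further group. Let $C$ have unit diagonal, correlation $\rho$ within groups and zero between groups.

A group of size $m$ has weights $1/(z+\rho m)$ and contributes $m/(z+\rho m)$ to $J(z)$. Thus $w_i(z)^2\le1/(z+\rho)$ for $z\ge a$, while $J(z)\ge\sqrt N/(z+\rho)$. So (1) and (2) always hold. By (14), the two recordings are within total variation distance $1/N$.

Put $\alpha=a/(\rho q)$ and $\gamma(x)=x/(x+\alpha)\in[0,1]$. Then $\rho I$ is a sum of $V$ independent copies of $\gamma(x)$, plus $O(\sqrt N)$. By Chebyshev's inequality, with probability $1-o(1)$,

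$$\big|\rho I/V-\mathbf E_\pm\gamma\big|\le N^{-1/3}. \tag{15}$$

**Case 1: $R\le10^{-5}$.** Take $s=1$, $q=\lceil1/\rho\rceil$ and $\ell=\lfloor1/(800R)\rfloor$. Then (13) holds, $\alpha\le1$, and $125\le\ell\le N^{1/8}$. Lemma 6(b) gives

$$\mathbf E_+\gamma\le\frac5{\ell M},\qquad\mathbf E_-\gamma\ge\frac1{2M}.$$

By (15), $U\ge\ell/11$. So $U-1$ is at least a constant multiple of $1/R$.

**Case 2: $R>10^{-5}$ and $p\le10^{-6}$.** Put $y=1600\,p\log N$. Take $\ell=4$, $s=\lceil y\rceil$ and $q=\max(1,\lfloor1/y\rfloor)$. Then (13) holds and $s/q\le2y$. Consequently $s\le1+1600\rho R$ and $s\alpha\le3200R$.

Since $\nu$ has total mass zero,

$$\mathbf E_-\gamma-\mathbf E_+\gamma=\frac1M\int_0^\infty F(u)^s\,\alpha e^{-\alpha u}\,du\ge5^{-s}F(u_0)^s e^{-\alpha u_0}$$

for every $u_0>0$. Choose $u_0=\min(1,\sqrt{s/\alpha})$. By Lemma 6(c), this difference is at least

$$\Delta=\exp\big(-16s-13\sqrt{s\alpha}\big).$$

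Because $p\le10^{-6}$ and $R\le\log N$, we have $\Delta\ge N^{-1/4}$ for large $N$. Now (15) gives $U-1\ge\Delta/3$, which is the required bound.

**Case 3: $p>10^{-6}$.** Compare independent cells with a population in which one fixed pair has correlation $\rho$. That pair is recorded with probability $p^2\le1/4$. The two values of $I$ are $N$ and $N-2\rho/(1+\rho)$, so $U-1\ge\rho/N$. This suffices, because $\rho\ge2\cdot10^{-6}$ and $\rho R\ge10^{-6}\log N$. ∎

### Proof of Theorem 3: mutual information

**Sufficiency.** Suppose that $p\log N\to\infty$. By discarding cells, we may assume that $p\le\rho/2$. For $0<t\le1$, the population $(C+tff^T,f)$ satisfies (1). Call its information $I_t$ and its shared covariance $\Sigma_t$. Differentiating the log determinant gives

$$I_{\rm mut}=\frac12\int_0^1I_t\,dt,\qquad 0\le I_t\le N/a.$$

Since $tff^T\preceq\Sigma_t+z$, the weights of this population satisfy $ww^T\preceq(\Sigma_t+z)^{-1}/t$. Hence $\omega^2\le1/(tz)$.

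Let $\tilde I_t$ be the estimate (11), clipped to $[0,N/a]$. It is computable from $C_{SS}$ and $f_S$. Because $R\to\infty$, we have $b=a$ for large $N$. Theorem 2 and Lemma 5 give, uniformly in $t$,

$$\mathbf E|\tilde I_t-I_t|\le o(1)\,I_t+N^{\delta/8+o(1)}\sqrt{I_t/t}+o(1).$$

The last term covers the failure events, which contribute at most $2kN^{-7/4}\cdot N/a$.

Split the integral over $t$ at $1/N$, and use Cauchy–Schwarz on the upper part:

$$\int_0^1\sqrt{I_t/t}\,dt\le\frac2{\sqrt a}+\sqrt{2I_{\rm mut}\log N}.$$

Since $I_{\rm mut}\ge N^\delta$, the estimator $\frac12\int_0^1\tilde I_t\,dt$ has expected error $o(I_{\rm mut})$.

**Necessity.** Suppose that $p\log N$ is bounded along a subsequence. Construct units and assemblies as above, with $q=1$, $\ell=4$ and a constant $s$ satisfying (13). Then $Z$ has order $\log^2N$, and there are $V=\lfloor N/Z\rfloor$ units.

Give each unit its own stimulus coordinate, to which all its cells have slope $\sqrt{\rho/2}$. Each unit has two groups, its assembly and the complement. Each group shares one noise source of variance $\rho/2$, and each of its cells has private variance $a$. Leftover cells are untuned and independent. The tuning is the same under $\pi_+$ and $\pi_-$, and (14) again bounds the distance between the recordings.

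With $\alpha=2a/\rho$, a unit carries mutual information

$$\frac12\log\Big(1+\frac x{x+\alpha}+\frac{Z-x}{Z-x+\alpha}\Big)=\frac12\log2+g(x)+O(1/Z).$$

Here $g$ is the bounded function

$$g(x)=\frac12\log\frac{3x+2\alpha}{2x+2\alpha}=\frac12\int_0^\infty(1-e^{-ux})\,\frac{e^{-2\alpha u/3}-e^{-\alpha u}}{u}\,du .$$

In particular $I_{\rm mut}\ge N^\delta$ for large $N$. By Lemma 6(c),

$$\mathbf E_-g-\mathbf E_+g=\frac1{2M}\int_0^\infty F(u)^s\,\frac{e^{-2\alpha u/3}-e^{-\alpha u}}{u}\,du$$

is bounded below by a positive constant. By Chebyshev's inequality, the two values of $I_{\rm mut}$ are separated by a constant factor with probability $1-o(1)$. The testing argument finishes the proof. ∎

### Proof of Proposition 4: the role of the hypotheses

(i) Let $f$ be a unit vector with $f_1=0$. Compare $C=\mathrm{Id}$ with $C=\mathrm{Id}+\rho(e_1f^T+fe_1^T)$. Both satisfy (1), and their values of $I$ are $1$ and $1/(1-\rho^2)$. The recordings agree unless cell 1 is recorded.

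(ii) Put $m=\lceil\log^2N\rceil$ and form $\lfloor N/m\rfloor$ independent chains of $m$ cells. The two ends of each chain have $f_i=1$, and all other cells are untuned. Neighbors in a chain have correlation $\pm\rho/(2\cos\frac\pi{m+1})$, and all other correlations vanish. Choose the signs uniformly, subject to their product being $+1$ in every chain for the first population and $-1$ in every chain for the second.

A chain with an unrecorded cell reveals nothing about this product. So the recordings are within total variation distance $Np^m=o(1)$.

Changing the signs of individual responses makes all correlations in a chain positive. It turns the tuning vector into $e_1\pm e_m$, according to the product of signs. The smallest eigenvalue of the chain is $a=N^{-1/4}$, with eigenvector proportional to $\big((-1)^j\sin\frac{j\pi}{m+1}\big)_j$. All other eigenvalues are at least a constant times $m^{-2}$.

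One of the two tuning vectors is orthogonal to this eigenvector, and gives information $O(m^2)$ per chain. The other has squared overlap of order $m^{-3}$, and gives information at least of order $N^{1/4}m^{-3}$. Their ratio exceeds $N^{1/5}$ for large $N$.

Finally, all chains contribute equally to $J(z)$. Hence $|w_i(z)|^2\le J(z)/(a\lfloor N/m\rfloor)$ for $z\ge a$, which implies (2). ∎

### Details for the examples of distributed codes

Let $K=1$ and $\rho\le\rho_0$. Fix $C$, and let the $f_i$ be independent standard Gaussians. For $z\ge a$,

$$\sqrt z\,|w_i(z)|\le\int_a^\infty\sqrt t\,\big|[(\Sigma+t)^{-2}f]_i\big|\,dt .$$

By Minkowski's inequality, the right side has a bounded eighth moment. So $\max_i\sup_{z\ge a}z\,w_i(z)^2=o(\sqrt N)$ with high probability.

On the other hand, $zJ(z)\ge aI$. The variable $I$ has mean $\operatorname{tr}C^{-1}\ge N$ and variance at most $2N/a^2$. Hence (2) holds with high probability for every $\delta\le1/2$.

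Adding differential correlations $\epsilon ff^T$ to $\Sigma$ divides both $w(z)$ and $J(z)$ by $1+\epsilon J(z)\ge1$. This preserves inequality (2).
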